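\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Deg}{\mathtt{Deg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nd}[1]{\mathsf{#1}}

\title{The Limits of Subgraph Substitution\\ in Bipolar Weighted Argumentation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossakowski and Neuhaus showed that the iteration of every well-behaved \emph{sum}-based modular semantics diverges on some graph. They also suggested that suitable subgraphs of a large graph could be replaced by parentless arguments that carry the computed degrees as initial weights. We determine when every subgraph can be replaced in this way, allowing an arbitrary rule for choosing among the solutions of the fixpoint equation. For a resilient well-behaved semantics on $[0,1]$ and any indegree bound of at least two, such a rule exists if and only if acyclic graphs cannot amplify arbitrarily small changes of source weights, kept away from $0$ and $1$, into changes of a fixed size. The negative half needs neither modularity nor continuity, and it substitutes a single argument. On graphs of unrestricted indegree it excludes all well-behaved \emph{sum}-based semantics on $[0,1]$, as well as DF-QuAD and the recent convex-max and ratio-sensitive semantics. The positive half includes semantics whose iteration diverges. For Euler-based semantics, substitution is possible exactly up to indegree four. We also show that its iteration can diverge at indegree five, the case left open by Mossakowski and Neuhaus.
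\end{abstract}

\section{Introduction}

Bipolar weighted argumentation extends Dung's graphs \cite{Dung} by supports and by initial weights. An acceptability semantics assigns a degree to each argument. Usually this degree is required to be a given function of the argument's weight and of the degrees of its parents, so that on a cyclic graph the degrees have to solve a fixpoint equation. Mossakowski and Neuhaus \cite{MN} studied \emph{modular} semantics, in which an aggregation function is followed by an influence function, and solved the equation by iteration. They proved that \emph{top} aggregation converges on all graphs if the slope of the influence function is bounded by a constant below $\frac12$, and that no well-behaved semantics with \emph{sum} aggregation converges on all graphs.

Their negative result concerns one method of finding a solution. On the domain $[0,1]$ solutions always exist, by Brouwer's theorem, and other methods often find them when the iteration fails \cite{Potyka18,Potyka19}. One may therefore hope that a better way of choosing solutions makes \emph{sum} usable on all graphs. We test this hope against a requirement from the last paragraph of \cite{MN}. There it is proposed to structure large graphs by replacing suitable subgraphs with edgeless ones, whose initial weights are the degrees already obtained. Such a replacement should not affect any degree. We call this characteristic \emph{substitution} when it is required of all subgraphs.

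Our main result (Theorem~\ref{thm:main}) says exactly when substitution can be achieved, for resilient well-behaved semantics on $[0,1]$ and for each indegree bound $\Delta\ge2$. Although the difficulty arises only on cycles, the criterion refers only to acyclic graphs: they must not be able to \emph{amplify} arbitrarily small differences. If they can, we construct two graphs, each with a unique solution, which become the same graph when one argument is substituted in each. The two solutions differ, so no evaluation of the common graph agrees with both. If acyclic graphs cannot amplify, we construct an evaluation of all graphs that satisfies substitution, even where the iteration diverges or there is a continuum of solutions.

The criterion is easy to apply (see Table~\ref{tab:overview}). Without an indegree bound it rules out every well-behaved semantics on $[0,1]$ that satisfies the Franklin characteristic, and hence every \emph{sum}-based one. It also rules out all seven semantics compared in the recent study \cite{Alfano}, however conservatively their parameters are set. For Euler-based and quadratic energy semantics, any choice of solutions admits a single substitution that moves a degree by almost $1$. Finally, \cite{MN} shows that Euler-based semantics converges up to indegree $4$ and can diverge at indegree $6$. We show that $4$ is the exact threshold, for convergence as well as for substitution.

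Section~\ref{sec:basics} fixes the setting. Section~\ref{sec:char} defines substitution and amplification and states the main theorem, and Section~\ref{sec:comparison} examines particular semantics. The two halves of the main theorem are proved in Sections~\ref{sec:pos} and~\ref{sec:neg}. Sections~\ref{sec:related} and~\ref{sec:future} cover related work and open questions. The appendix contains two technical proofs.

\section{Basic Concepts}\label{sec:basics}

We use the matrix notation of \cite{MN}. The domain of weights and degrees is $[0,1]$ throughout. We write $I=(0,1)$, and $\|\cdot\|$ is the maximum norm.

\begin{definition}[Argumentation Graph]
A \emph{graph} with $n$ arguments is a pair $\A=\langle G,w\rangle$ with $G\in\{-1,0,1\}^{n\times n}$ and $w\in[0,1]^n$. Argument $j$ supports $i$ if $G_{ij}=1$ and attacks $i$ if $G_{ij}=-1$. In both cases it is a \emph{parent} of $i$. A \emph{source} is an argument without parents. For $\Delta\in\{2,3,\dots,\infty\}$, a \emph{$\Delta$-graph} is a graph in which each argument has at most $\Delta$ parents.
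\end{definition}

\begin{definition}[Standard Degree Function]
A \emph{degree function} assigns a value $\deg(g,d,w)\in[0,1]$ to a row $g\in\{-1,0,1\}^n$, a vector $d\in[0,1]^n$ and a weight $w\in[0,1]$, for every $n$. It is \emph{standard} if the following hold.
\begin{itemize}
\item[(D1)] The value depends only on $w$ and on the multiset of pairs $(g_j,d_j)$ with $g_j\ne0$. It is $w$ if this multiset is empty.
\item[(D2)] The value is nondecreasing in the degree of each supporter and nonincreasing in the degree of each attacker.
\item[(D3)] For $w\in I$, the \emph{comparator} $c_w(x,y)=\deg((1,-1),(x,y),w)$ satisfies
\[\sgn(c_w(x,y)-w)=\sgn(x-y)\qquad(x,y\in[0,1]).\]
\end{itemize}
It satisfies \emph{Franklin} if removing a supporter and an attacker of equal degree never changes the value.
\end{definition}

A \emph{modular} semantics has a degree function $\deg(g,d,w)=\iota(\alpha(g,d),w)$, with a real-valued aggregation function $\alpha$ and an influence function $\iota:\R\times[0,1]\to[0,1]$. It is \emph{well-behaved} if it has the essential characteristics of \cite{MN}. We need only the following consequences of these.
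\begin{itemize}
\item[(M1)] $\alpha$ depends only on the multiset in (D1), is continuous in $d$, and is monotone as in (D2). It vanishes if no parent has positive degree, and $\sgn\alpha((1,-1),(x,y))=\sgn(x-y)$.
\item[(M2)] $\iota$ is continuous, is nondecreasing in $s$, and satisfies $\iota(0,w)=w$. For $w\in I$ we have $\sgn(\iota(s,w)-w)=\sgn s$.
\end{itemize}
The first sentence of (M1) follows from anonymity, independence, continuity and reinforcement, and the second from stability, neutrality, strengthening and weakening. (M2) follows from continuity, reinforcement and stability of $\iota$. Together, (M1) and (M2) imply that $\deg$ is standard. The semantics is \emph{resilient} if $w>0$ implies $\iota(s,w)>0$ and $w<1$ implies $\iota(s,w)<1$.

\begin{example}
Let $S^+$ and $S^-$ be the sums of the degrees of the supporters and of the attackers. The aggregation \emph{sum} is $S^+-S^-$. The aggregation \emph{top} is the largest degree of a supporter minus the largest degree of an attacker, with $\max\emptyset=0$. Both satisfy (M1). Euler-based semantics \cite{AB}, quadratic energy semantics \cite{Potyka18} and MLP-based semantics \cite{Potyka21} combine \emph{sum} with
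\[
1-\frac{1-w^2}{1+we^s},\qquad
\frac{w+\max(s,0)^2}{1+s^2},\qquad
\frac{we^s}{1-w+we^s},
\]
respectively. These influence functions satisfy (M2) and are resilient. We admit the weight $1$ in the first formula as well.
\end{example}

\begin{definition}[Solution and Evaluation]
The \emph{update function} of $\langle G,w\rangle$ is given by $F_i(x)=\deg(G_i,x,w_i)$, where $G_i$ is the $i$-th row of $G$. A \emph{solution} is a vector $x$ with $F(x)=x$. An \emph{evaluation} of $\Delta$-graphs is a function $\Deg$ that assigns to every $\Delta$-graph one of its solutions.
\end{definition}

The \emph{iteration} is the sequence $f^0=w$, $f^{t+1}=F(f^t)$. If $F$ is continuous, any limit of this sequence is a solution. An evaluation may choose its solutions in any way at all. It need not be computable, continuous in $w$, or invariant under reordering of the arguments.

\section{Substitution and Amplification}\label{sec:char}

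\subsection{Substitution}

For a set $X$ of arguments and a vector $x$, let $\A[X:=x]$ be the graph obtained from $\A$ by deleting all edges into $X$ and giving each $i\in X$ the weight $x_i$. Edges from $X$ to the other arguments remain. Every solution $x$ of $\A$ is also a solution of $\A[X:=x]$.

\begin{definition}[Substitution]
An evaluation of $\Delta$-graphs satisfies \emph{substitution} if, for every $\Delta$-graph $\A$ and every set $X$ of its arguments,
\begin{equation}\label{eq:sub}
\Deg(\A[X:=\Deg(\A)])=\Deg(\A).
\end{equation}
\end{definition}

Substitution is automatic if all solutions are unique. The following restricted form is also easy to obtain.

\begin{example}\label{ex:scc}
Let $\deg$ be standard and continuous. Choose once and for all a fixed point of every continuous self-map of a unit cube. Evaluate the strongly connected components of a graph in topological order, each by the chosen fixed point of its update function, given the degrees found earlier. Then \eqref{eq:sub} holds whenever $X$ is a union of components. Indeed, the other components stay the same, and by induction so do their update functions.
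\end{example}

Which subgraphs are suitable is left open in \cite{MN}. By Example~\ref{ex:scc}, the question is whether a subgraph may cut through a cycle.

\subsection{Amplification}

Fix a standard degree function and a bound $\Delta$. A \emph{gate} is a function $x\mapsto\deg(g,x,w)$ with $g\in\{-1,1\}^k$, $0\le k\le\Delta$ and $w\in I$. The gates with $k=0$ are the constants in $I$. A \emph{term} is a variable, or a gate applied to terms with pairwise disjoint variables. Thus a term computes the degree of the root of a tree from the weights of some of its leaves. Unfolding shows that general acyclic $\Delta$-graphs give the same functions, up to identification of variables. By (D2), a term is nondecreasing or nonincreasing in each variable.

\begin{definition}[Amplification]\label{def:amp}
The degree function \emph{amplifies at indegree $\Delta$} if there are a compact interval $K\subset I$ and an $\eta>0$ with the following property. For every $\varepsilon>0$ there are a term $\Phi$ with some number $k$ of variables and $x,y\in K^k$ such that
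\[\|x-y\|\le\varepsilon\quad\text{and}\quad|\Phi(x)-\Phi(y)|\ge\eta.\]
\end{definition}

\begin{definition}[Scale]
Suppose that every gate maps $I^k$ into $I$. A \emph{scale for indegree $\Delta$} is a continuous, strictly increasing function $\varphi:I\to\R$ such that every gate $\gamma$ with $k\ge1$ satisfies
\begin{equation}\label{eq:scale}
|\varphi(\gamma(x))-\varphi(\gamma(y))|\le\max_j|\varphi(x_j)-\varphi(y_j)|\qquad(x,y\in I^k).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Consider a resilient modular semantics on $[0,1]$ that satisfies (M1) and (M2), for instance a resilient well-behaved one. For each $\Delta\in\{2,3,\dots,\infty\}$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some evaluation of $\Delta$-graphs satisfies substitution.
\item[(b)] The semantics does not amplify at indegree $\Delta$.
\item[(c)] The semantics has a scale for indegree $\Delta$.
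\end{enumerate}
\end{theorem}

Theorem~\ref{thm:pos} will give (c)$\Rightarrow$(a), and Theorem~\ref{thm:neg} will give (a)$\Rightarrow$(b). The remaining implication is the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:scale}
Let $\deg$ be standard, and let every gate map $I^k$ continuously into $I$. If $\deg$ does not amplify at indegree $\Delta$, it has a scale for indegree $\Delta$.
\end{lemma}

It follows that a single term can certify amplification.

\begin{corollary}\label{cor:test}
Let $\deg$ be standard, and let every gate map $I^k$ continuously into $I$. Suppose that $a<b$ lie in $I$ and that some term takes on $[a,b]^k$ both a value $\le a$ and a value $>b$. Then $\deg$ amplifies at indegree $\Delta$.
\end{corollary}
\begin{proof}
Otherwise there is a scale $\varphi$. Inequality \eqref{eq:scale} extends to terms by induction. But the images of the two values under $\varphi$ differ by more than $\varphi(b)-\varphi(a)$.
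\end{proof}

\section{Comparison of Acceptability Semantics}\label{sec:comparison}

We now decide amplification for particular semantics. Table~\ref{tab:overview} lists what follows for substitution by Theorems~\ref{thm:pos} and~\ref{thm:neg}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}\hline
\textbf{semantics} & \textbf{substitution} & \textbf{ref.}\\\hline
standard with Franklin, e.g.\ well-behaved with \emph{sum} & impossible for $\Delta=\infty$ & Thm.~\ref{thm:franklin}\\\hline
Euler-based & possible iff $\Delta\le4$ & Ex.~\ref{ex:sum}\\\hline
quadratic energy & impossible for $\Delta\ge2$ & Ex.~\ref{ex:sum}\\\hline
DF-QuAD, convex-max, ratio-sensitive & impossible for $\Delta=\infty$ & Ex.~\ref{ex:recent}\\\hline
\emph{top}, $\iota$ is $\frac12$-Lipschitz in $s$ & possible for all $\Delta$ & Ex.~\ref{ex:top}\\\hline
\emph{top}, $\partial_s\iota(0,w)>\frac12$ for some $w\in I$ & impossible for $\Delta\ge2$ & Ex.~\ref{ex:top}\\\hline
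logarithmic ratio & possible for all $\Delta$ & Ex.~\ref{ex:log}\\\hline
\end{tabular}
\caption{Existence of an evaluation with substitution on $[0,1]$. In the rows for \emph{top}, $\iota$ is resilient and satisfies (M2).\label{tab:overview}}
\end{table}

\begin{theorem}\label{thm:franklin}
A standard degree function that satisfies Franklin amplifies at indegree $\infty$.
\end{theorem}
\begin{proof}
Let $K=[\frac14,\frac34]$ and $t_j=\frac14+\frac{j}{2k}$. Take a gate of weight $\frac12$ with $k$ supporters and $k$ attackers, and give the attackers the degrees $t_0,\dots,t_{k-1}$. If the supporters have these same degrees, the value is $\frac12$. If each supporter is raised by $\frac1{2k}$, all parents cancel except a supporter of degree $\frac34$ and an attacker of degree $\frac14$. So $\eta=c_{1/2}(\frac34,\frac14)-\frac12>0$ works for all $k$.
\end{proof}

\begin{example}\label{ex:sum}
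The Euler-based influence function has slope at most $\frac14$ in $s$ \cite{MN}. Hence the identity is a scale for $\Delta\le4$. A gate of weight $\frac1{12}$ with five supporters of degree $x$ has the value $h(x)=\iota(5x,\frac1{12})$, and
\begin{equation}\label{eq:euler}
h(0.2)<0.191,\qquad h(0.45)<0.446,\qquad h(0.5)>0.507.
\end{equation}
Corollary~\ref{cor:test} with $[a,b]=[0.2,0.5]$ gives amplification at indegree $5$.

Quadratic energy semantics amplifies already at indegree $2$. A gate of weight $0.05$ with two supporters of degree $x$ has a value below $0.09$ at $x=0.1$, and the value $0.525$ at $x=0.5$.
\end{example}

\begin{example}\label{ex:recent}
The following semantics violate Franklin. We use their definitions in \cite{Alfano}. Their degree functions are standard.

The two ratio-sensitive families of \cite{Alfano} aggregate by $(S^+-S^-)|S^+-S^-|/q$, where $q$ is $S^++S^-$ or $\max(S^+,S^-)$, and by $0$ if $q=0$. Their influence functions satisfy (M2). With $k$ attackers of degree $\frac12$, the aggregate is $0$ for $k$ supporters of degree $\frac12$. For $k$ supporters of degree $\frac12+\varepsilon$ it tends to $\infty$ with $k$. So both families amplify, with $\eta=\iota(1,\frac12)-\frac12$.

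DF-QuAD \cite{Rago} and convex-max semantics \cite{PB} turn an aggregate $s\in[-1,1]$ into $w+(1-w)s/\kappa$ if $s\ge0$, and into $w+ws/\kappa$ otherwise, where $\kappa\ge1$. Their aggregates are
\[
\prod_{g_j=-1}(1-d_j)-\prod_{g_j=1}(1-d_j)
\qquad\text{and}\qquad
\frac{S^+\max_{g_j=1}d_j-S^-\max_{g_j=-1}d_j}{S^++S^-},
\]
the latter being $0$ if $S^++S^-=0$. All gates map $I^k$ continuously into $I$. For $k\ge3$, take a gate of weight $\frac1k$ with $k$ constant attackers of degree $\frac1k$ and $k$ supporters of degree $x$. For convex-max, add a constant supporter and a constant attacker of degree $\frac12$. At $x=\frac1k$ the value is $\frac1k$, and the right derivative in $x$ is $k(1-\frac1k)^k/\kappa$ and $(k-1)/(6\kappa)$, respectively. For large $k$ this exceeds $1$, so Corollary~\ref{cor:test} applies to a short interval $[\frac1k,\frac1k+\delta]$.
\end{example}

\begin{example}\label{ex:top}
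Combine \emph{top} with a resilient $\iota$ satisfying (M2). Since \emph{top} is $2$-Lipschitz, the identity is a scale for every $\Delta$ if $\iota$ is $\frac12$-Lipschitz in $s$. Suppose instead that $\partial_s\iota(0,w)$ exists and exceeds $\frac12$ for some $w\in I$. On $[w-\delta,w+\delta]^2$ the comparator $c_w$ takes the values $\iota(\pm2\delta,w)$. For small $\delta$, Corollary~\ref{cor:test} gives amplification at indegree $2$.
\end{example}

\begin{example}\label{ex:log}
A scale does not prevent many weak arguments from outweighing a strong one. Combine the MLP-based influence function with the logarithmic ratio $\alpha=\frac12\ln\frac{1+S^+}{1+S^-}$, and let $\varphi(x)=\ln\frac{x}{1-x}$. Then $\varphi(\iota(s,w))=\varphi(w)+s$. Since $|\ln x-\ln y|\le|\varphi(x)-\varphi(y)|$, each of $\ln(1+S^\pm)$ changes by at most the right-hand side of \eqref{eq:scale}. So $\varphi$ is a scale for every $\Delta$.
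\end{example}

\section{Possibility}\label{sec:pos}

In this section the semantics is modular and resilient, satisfies (M1) and (M2), and has a scale $\varphi$ for indegree $\Delta$. We damp the update function in this scale and let the damping vanish. Some care is needed because $\varphi$ may be unbounded, as in Example~\ref{ex:log}.

Extend $\varphi$ continuously to a map $[0,1]\to[-\infty,\infty]$. Call an endpoint $e\in\{0,1\}$ \emph{remote} if $\varphi(e)$ is infinite. Put $\rho(a,b)=|\varphi(a)-\varphi(b)|$ for $a\ne b$, and $\rho(a,a)=0$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:boundary}
Let $i$ be an argument of a $\Delta$-graph. If $w_i$ is remote, then $F_i$ is constantly $w_i$. Otherwise $F_i$ takes no remote value, and for all $x,y\in[0,1]^n$,
\[\rho(F_i(x),F_i(y))\le\max_j\rho(x_j,y_j).\]
\end{lemma}

\begin{theorem}\label{thm:pos}
A resilient modular semantics with (M1), (M2) and a scale for indegree $\Delta$ has an evaluation of $\Delta$-graphs that satisfies substitution. It can be chosen invariant under reordering of the arguments, and such that each degree depends only on the subgraph formed by the argument and its ancestors.
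\end{theorem}
\begin{proof}
Let $\A$ be a $\Delta$-graph. Let $Q_i$ be the smallest interval containing $w_i$ and the range of $F_i$. It is compact. By Lemma~\ref{lem:boundary}, it is either a single remote point or contains no remote point. Hence $\max_i\rho(x_i,y_i)$ is a complete metric on $Q=\prod_iQ_i$.

For $0<\lambda<1$ define $F^\lambda:Q\to Q$ by $F_i^\lambda=w_i$ if $w_i$ is remote, and otherwise by
\[
\varphi(F_i^\lambda(x))=\lambda\,\varphi(F_i(x))+(1-\lambda)\,\varphi(w_i).
\]
By Lemma~\ref{lem:boundary} this is a contraction with factor $\lambda$. Let $x^\lambda(\A)$ be its unique fixed point. Fix one nonprincipal ultrafilter $\U$ on the integers $m\ge2$, the same for all graphs, and put
\[\Deg(\A)=\lim_{m\to\U}x^{1-1/m}(\A)\in Q.\]
Limits along $\U$ exist in compact metric spaces, commute with continuous maps, and agree with ordinary limits when those exist.

If $w_i$ is not remote, then $\varphi$ is bounded on $Q_i$. So, as $\lambda\to1$,
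\[
\varphi(x_i^\lambda)-\varphi(F_i(x^\lambda))=(1-\lambda)\bigl(\varphi(w_i)-\varphi(F_i(x^\lambda))\bigr)\longrightarrow0.
\]
If $w_i$ is remote, then $x_i^\lambda=w_i=F_i(x^\lambda)$. Hence $\Deg(\A)$ is a solution.

Now let $u=\Deg(\A)$ and $\A'=\A[X:=u]$ with $X\neq\emptyset$. Write $x^\lambda=x^\lambda(\A)$ and $y^\lambda=x^\lambda(\A')$. Since $u\in Q$, the two graphs have the same remote weights at the same arguments. So $M_\lambda=\max_i\rho(x_i^\lambda,y_i^\lambda)$ is finite. For $i\in X$ we have $y_i^\lambda=u_i$. For $i\notin X$ the two graphs have the same $F_i$ and $w_i$, so Lemma~\ref{lem:boundary} gives $\rho(x_i^\lambda,y_i^\lambda)\le\lambda M_\lambda$. Therefore
\[M_\lambda\le\max_{i\in X}\rho(x_i^\lambda,u_i).\]
The right-hand side tends to $0$ along $\U$, by the definition of $u$. Thus $\Deg(\A')=u$.

The two further properties hold for each $x^\lambda$, by uniqueness of the fixed point, and they pass to the limit.
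\end{proof}

\begin{example}
Substitution implies neither convergence nor uniqueness. Let $\sigma:\R\to I$ be an increasing $1$-Lipschitz bijection that is the identity on $[\frac14,\frac34]$. Combine \emph{top} with $\iota(s,w)=\sigma(\sigma^{-1}(w)+s/2)$ for $w\in I$, and $\iota(s,w)=w$ for $w\in\{0,1\}$. By Example~\ref{ex:top}, Theorem~\ref{thm:pos} applies with $\Delta=\infty$.

As in \cite{MN}, take two arguments that attack themselves and support each other. From the weights $(\frac35,\frac25)$, the iteration alternates between this vector and $(\frac12,\frac12)$. If attacks and supports are exchanged and both weights are $\frac12$, then $(\frac12+t,\frac12-t)$ is a solution whenever $|t|\le\frac14$.
\end{example}

\section{Impossibility}\label{sec:neg}

The first two results of this section assume only that $\deg$ is standard. We begin by turning amplification into a switch with a single input.

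\begin{lemma}\label{lem:switch}
Let $\deg$ be standard and amplify at indegree $\Delta$. There are $p<q$ in $[0,1]$ with the following property. For all $a<b$ in $[0,1]$ there is a nonincreasing function $\Psi:[0,1]\to[0,1]$ with
\[\Psi(a)\ge q\quad\text{and}\quad\Psi(b)\le p,\]
which is obtained by identifying all variables of a term whose root is a gate.
\end{lemma}
\begin{proof}
Take $K$ and $\eta$ from Definition~\ref{def:amp}. Divide $[0,1]$ into equal cells of length at most $\eta/2$. Every subinterval of length at least $\eta$ contains a cell, and there are finitely many cells. So there is one cell $[p,q]$ such that, for every $\varepsilon>0$, some term $\Phi$ and some $x,y\in K^k$ satisfy
\begin{equation}\label{eq:cell}
\|x-y\|\le\varepsilon,\qquad\Phi(x)\le p,\qquad\Phi(y)\ge q.
\end{equation}

Let $a<b$ and $m=(a+b)/2\in I$. By (D3), each $v\in I$ lies in both of the open intervals
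\[\bigl(c_v(m,b),\,c_v(m,a)\bigr)\quad\text{and}\quad\bigl(c_v(a,m),\,c_v(b,m)\bigr).\]
As $v$ varies, we obtain two open covers of $K$. By Lebesgue's number lemma there is an $\varepsilon>0$ such that any two points of $K$ at distance at most $\varepsilon$ lie in a common member of each cover. Choose $\Phi,x,y$ as in \eqref{eq:cell} for this $\varepsilon$.

If $\Phi$ is nondecreasing in its $j$-th variable, choose $P_j(t)=c_v(m,t)$ such that $x_j$ and $y_j$ lie between $P_j(b)$ and $P_j(a)$. Otherwise choose $P_j(t)=c_v(t,m)$ such that they lie between $P_j(a)$ and $P_j(b)$. Then $\Psi(t)=\Phi(P_1(t),\dots,P_k(t))$ is nonincreasing. Moreover $\Psi(a)\ge\Phi(y)\ge q$ and $\Psi(b)\le\Phi(x)\le p$.
\end{proof}

Call two arguments \emph{twins} if they have the same weight and the same row of $G$. Twins have equal degrees in every solution and at every step of the iteration. So a comparator whose attacker is a twin of its supporter always keeps its initial weight. This lets us disable a cycle without deleting any of its edges.

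\begin{theorem}\label{thm:neg}
Let $\deg$ be standard and amplify at indegree $\Delta$. Then there are $\Delta$-graphs $\HH_1,\HH_2$ on the same arguments, and two of these arguments $\nd t_1,\nd t_2$, such that:
\begin{enumerate}
\item $\HH_i$ has exactly one solution $y^i$, and the iteration reaches it in finitely many steps;
\item $\HH_1[\{\nd t_1\}:=y^1]$ and $\HH_2[\{\nd t_2\}:=y^2]$ are the same graph;
\item $y^1\ne y^2$.
\end{enumerate}
Consequently, no evaluation of $\Delta$-graphs satisfies \eqref{eq:sub} for all one-element sets $X$.
\end{theorem}
\begin{proof}
Write $c=c_{1/2}$, and take $p<q$ from Lemma~\ref{lem:switch}. By (D3), $c(p,q)<\frac12$. Let $\Psi$ be the function given by the lemma for $a=c(p,q)$ and $b=\frac12$. Put $r=\Psi(\frac12)\le p$. The function $z\mapsto\Psi(c(r,z))$ is nondecreasing, and
\[\Psi(c(r,q))\ge\Psi(c(p,q))\ge q.\]
So it maps $[q,1]$ into itself. By the Knaster--Tarski theorem it has a fixed point $u$ there:
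\begin{equation}\label{eq:u}
\Psi(c(r,u))=u,\qquad u\ge q>r.
\end{equation}

We build a graph $\CC$. For $i=1,2$ it has an argument $\nd a_i$ of weight $\frac12$, a source $\nd t_i$ of weight $u$, and a copy of the term for $\Psi$. In this copy each gate is an argument, all variables are replaced by $\nd a_i$, and the root is called $\nd o_i$. The argument $\nd a_1$ is supported by $\nd o_2$ and attacked by $\nd t_1$. Likewise, $\nd a_2$ is supported by $\nd o_1$ and attacked by $\nd t_2$. In the diagram, dashed arrows are supports and double arrows are the copies of $\Psi$.
\[
\xymatrix{
\nd t_1\ar[r] & \nd a_1\ar@{=>}[r]^{\Psi} & \nd o_1\ar@{-->}[d] & \\
 & \nd o_2\ar@{-->}[u] & \nd a_2\ar@{=>}[l]^{\Psi} & \nd t_2\ar[l]
}
\]
Let $\HH_1$ arise from $\CC$ by changing the weight and the row of $\nd t_1$ so that it becomes a twin of $\nd o_2$. Let $\HH_2$ arise from $\CC$ by making $\nd t_2$ a twin of $\nd o_1$. All three graphs are $\Delta$-graphs.

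In a solution of $\HH_1$, the two parents of $\nd a_1$ have equal degrees, so $\nd a_1$ has degree $\frac12$. Every cycle passes through $\nd a_1$, so this determines all other degrees. In particular, $\nd o_1$ has degree $r$ and $\nd a_2$ has degree $c(r,u)$. By \eqref{eq:u}, both $\nd o_2$ and $\nd t_1$ have degree $u$. These values do form a solution $y^1$, because $c(u,u)=\frac12$. In the iteration, $\nd a_1$ stays at $\frac12$ from the start, so all other degrees become constant in topological order.

Since $y^1(\nd t_1)=u$, substituting $\nd t_1$ turns $\HH_1$ back into $\CC$. Symmetrically, $\HH_2$ has a unique solution $y^2$, which the iteration reaches, and substituting $\nd t_2$ turns $\HH_2$ into $\CC$. Finally, $y^1(\nd o_1)=r<u=y^2(\nd o_1)$. Equation \eqref{eq:sub} would give $y^1=\Deg(\CC)=y^2$, a contradiction.
\end{proof}

By the first item, the counterexample also applies to the partial semantics defined by the iteration. Substituting one argument of a convergent graph can change the limit or make it cease to exist.

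Together with Theorem~\ref{thm:franklin}, this excludes every standard degree function that satisfies Franklin. For \emph{sum}, the error can be made to approach the full range of the influence function.

\begin{corollary}\label{cor:error}
Let $\alpha$ be \emph{sum}, let $\iota$ satisfy (M2), and let $\Deg$ be any evaluation of all graphs. For all $w\in I$ and $s>0$, there is a graph in which substituting one argument changes the degree of another by at least $\iota(s,w)-\iota(-s,w)$.
\end{corollary}
\begin{proof}
Use the graphs of Theorem~\ref{thm:neg}. Let $\theta=(u-r)/4$, and choose an integer $k\ge s/\theta$. Extend $\CC$, $\HH_1$ and $\HH_2$ in the same way. Add $k$ twins of $\nd o_1$, and two arguments $\nd e_1,\nd e_2$ of weight $w$ that are supported by these twins. Let $k$ new sources of weight $r+\theta$ attack $\nd e_1$, and let $k$ new sources of weight $u-\theta$ attack $\nd e_2$. No old argument gains a parent. If $\nd o_1$ has degree $z$ in a solution, then $\nd e_1$ and $\nd e_2$ have the degrees
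\[\iota(k(z-r-\theta),w)\quad\text{and}\quad\iota(k(z-u+\theta),w).\]
Let $z$ be the degree that $\Deg$ gives to $\nd o_1$ in the extended $\CC$. If $z\ge r+2\theta$, substituting $\nd t_1$ in the extended $\HH_1$ raises $\nd e_1$ from $\iota(-k\theta,w)$ to at least $\iota(k\theta,w)$. Otherwise $z<u-2\theta$, and substituting $\nd t_2$ in the extended $\HH_2$ lowers $\nd e_2$ from $\iota(k\theta,w)$ to at most $\iota(-k\theta,w)$.
\end{proof}

As $s\to\infty$, the bound tends to $1$ for quadratic energy and MLP-based semantics. For Euler-based semantics it tends to $1-w^2$, and $w$ may be arbitrarily small.

One might respond by returning several solutions and discarding only the implausible ones. Under Franklin, even this is severely restricted. Let $Y$ be a finite set of solutions of $\A=\langle G,w\rangle$. Define the \emph{padded} graph $\A^Y$ by adding two sources $\nd p_{y,j}$ and $\nd q_{y,j}$ of weight $y_j$, for each $y\in Y$ and each argument $j$. In row $i$, their entries are $G_{ij}$ and $-G_{ij}$. The new sources cancel in pairs, so padding does not change the update function of the old arguments. We identify the solutions of $\A$ and $\A^Y$.

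\begin{theorem}\label{thm:sets}
Let $\deg$ be standard and satisfy Franklin. Let $\Sigma$ assign to every graph a nonempty set of solutions, such that $x\in\Sigma(\A)$ implies $x\in\Sigma(\A[X:=x])$ for all $X$. Then $Y\subseteq\Sigma(\A^Y)$ for every graph $\A$ and every finite set $Y$ of its solutions.
\end{theorem}
\begin{proof}
Fix $y\in Y$. Change $\A^Y$ into a graph $\HH$ by making each $\nd q_{y,j}$ a twin of $j$, and take any $x\in\Sigma(\HH)$. Among the parents of an old argument $i$, each $j$ cancels against $\nd q_{y,j}$. For $y'\ne y$, each $\nd p_{y',j}$ cancels against $\nd q_{y',j}$. Only the sources $\nd p_{y,j}$ remain, so $x_i=\deg(G_i,y,w_i)=y_i$. Hence $\nd q_{y,j}$ has degree $y_j$. Substituting all the $\nd q_{y,j}$ therefore turns $\HH$ into $\A^Y$, and $y\in\Sigma(\A^Y)$.
\end{proof}

In particular, if such a $\Sigma$ is insensitive to padding, it returns all solutions of every graph, including the unstable ones.

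Finally, the gate that makes Euler-based semantics amplify also settles the remaining case of its convergence threshold.

\begin{theorem}\label{thm:euler}
The iteration of Euler-based semantics converges on all $\Delta$-graphs if and only if $\Delta\le4$.
\end{theorem}
\begin{proof}
Convergence for $\Delta\le4$ is due to \cite{MN}: for $w\in I$ the slope of $\iota$ in $s$ is at most $(1-w^2)/4$, and for $w\in\{0,1\}$ it is $0$, so $F$ is a contraction.

Let $h(x)=\iota(5x,\frac1{12})$ as before. It is increasing, and it is convex where $e^{5x}\le12$, hence on $[0.2,0.45]$. By \eqref{eq:euler}, $h(x)\le x-0.004$ on this interval, and $h$ maps each of $[0,0.2]$ and $[0.5,1]$ into itself. So the $63$-fold iterate $h^{63}$ maps $[0,0.45]$ into $[0,0.2]$. The decreasing function $\ell(x)=\iota(-5x,\frac58)$ satisfies $\ell(0.2)>0.504$ and $\ell(0.5)<0.421$. Therefore $h^{63}\circ\ell$ maps $[0,0.2]$ into $[0.5,1]$, and $[0.5,1]$ into $[0,0.2]$.

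Take layers $L_0,\dots,L_{63}$ of five arguments each. The arguments of $L_0$ have weight $\frac58$ and are attacked by all of $L_{63}$. For $j\ge1$, the arguments of $L_j$ have weight $\frac1{12}$ and are supported by all of $L_{j-1}$. Every indegree is $5$. After $64t$ steps, the arguments of $L_{63}$ have degree $(h^{63}\circ\ell)^t(\frac1{12})$. This is at most $0.2$ for even $t$ and at least $0.5$ for odd $t$.
\end{proof}

\section{Related Work}\label{sec:related}

The modular framework, the divergence theorem for \emph{sum} and the proposal to substitute subgraphs all come from \cite{MN}. Potyka \cite{Potyka19} derived the convergence results of that paper from the contraction principle and extended modular semantics to continuous time. Alfano et al.\ \cite{Alfano} give further sufficient conditions for convergence, which use components, signs and initial weights. These works ask whether a particular procedure reaches a solution. Theorem~\ref{thm:neg} applies to every procedure that returns solutions, including the continuous one. Wang and Shen \cite{WS} obtain convergence on all graphs with bilateral semantics. These attach two numbers to an argument and lie outside our setting.

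For Dung's semantics, Baroni et al.\ \cite{Baroni14} study when labellings can be decomposed along a partition of the graph. Substitution is a numerical counterpart of their top-down decomposability. Example~\ref{ex:scc} follows the idea of SCC-recursiveness \cite{Baroni05}. For least fixed points of monotone systems, the analogous property follows from Beki\v{c}'s principle \cite{Bekic}, but attacks destroy the monotonicity it needs. We know of no earlier characterisation of substitution for weighted argumentation.

The closest precedent for Section~\ref{sec:neg} is in game theory. Peleg and Tijs \cite{PT} call a solution concept consistent if it is preserved when some players are fixed at their chosen strategies. Norde et al.\ \cite{Norde} show that no proper refinement of Nash equilibrium for mixed extensions of finite games is both nonempty and consistent. We take from them the idea of forcing a solution through a larger instance, and Theorem~\ref{thm:sets} is an analogue of their result. In a game, payoffs can be designed freely. Here all arguments share one prescribed degree function, and Theorem~\ref{thm:main} shows that the impossibility holds for some such functions and fails for others.

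Several of our tools are classical. Approximating a nonexpansive map by contractions goes back at least to Browder \cite{Browder}. The proof of Lemma~\ref{lem:scale} builds a metric from chains, as is usual in metrisation theory \cite{Frink}. Comparing degrees by their ratios, as in Example~\ref{ex:log}, is familiar from convergence proofs for attack graphs \cite{LOY}.

\section{Conclusion and Future Work}\label{sec:future}

For resilient well-behaved modular semantics on $[0,1]$, solutions can be chosen so that all subgraphs may be substituted exactly when acyclic graphs do not amplify. This limits what can be gained by replacing the iteration of \cite{MN}. On graphs of unrestricted indegree, no choice of solutions gives substitution to a well-behaved \emph{sum}-based semantics on $[0,1]$, although unions of strongly connected components can always be accommodated. The constants in \cite{MN} also acquire a meaning that does not depend on the iteration. For Euler-based semantics, $4$ is the largest indegree that permits substitution. For \emph{top} with resilient influence functions, $\frac12$ is the largest bound on the slope that guarantees it.

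Some questions remain. The evaluation in Theorem~\ref{thm:pos} uses an ultrafilter, and we do not know whether it can always be replaced by an effective construction. Our proofs use the domain $[0,1]$, and we make no claim about unbounded domains or negative degrees. It would also be useful to identify, for an amplifying semantics, further classes of subgraphs that can be substituted safely.

\appendix
\section{Proofs}

\noindent\textbf{Lemma~\ref{lem:scale}.} \emph{Let $\deg$ be standard, and let every gate map $I^k$ continuously into $I$. If $\deg$ does not amplify at indegree $\Delta$, it has a scale for indegree $\Delta$.}

\begin{proof}
\emph{Small steps.} For $n\ge3$ let $K_n=[\frac1n,1-\frac1n]$. Choose $0<\varepsilon_n\le\frac13$ such that $|\Phi(x)-\Phi(y)|\le\frac1n$ for all terms $\Phi$ and all $x,y\in K_n^k$ with $\|x-y\|\le\varepsilon_n$. Let $R_n\subseteq I^2$ consist of all pairs $(\Phi(x),\Phi(y))$ that arise in this way. This relation is symmetric, and it is reflexive because constants are terms. It has three further properties.
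\begin{enumerate}
\item If $(a_j,b_j)\in R_n$ for all $j$ and $\gamma$ is a gate, then $(\gamma(a),\gamma(b))\in R_n$. To see this, apply $\gamma$ to the witnessing terms, with their variables renamed apart.
\item If $(a,b)\in R_n$, then any two points between $a$ and $b$ are related. This is the intermediate value theorem for $\Phi$ on the segment from $x$ to $y$.
\item Each $v\in I$ lies strictly between two related points, namely $c_v(\frac12\pm\frac{\varepsilon_n}2,\frac12)$.
\end{enumerate}
By 2 and 3, the classes of the transitive closure of $R_n$ are open. As $I$ is connected, there is only one class.

\emph{Counting steps.} Let $d_n(a,b)$ be the least number of $R_n$-steps from $a$ to $b$. This is a metric with $d_n(a,b)\ge n|a-b|$. By 1 and reflexivity, every gate satisfies
\begin{equation}\label{eq:dn}
d_n(\gamma(x),\gamma(y))\le\max_jd_n(x_j,y_j).
\end{equation}
If $[a',b']\subseteq[a,b]$, then $d_n(a',b')\le d_n(a,b)$. Indeed, replace each point of a chain from $a$ to $b$ by the nearest point of $[a',b']$, and use 2. For $a\le b\le c$ we also have
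\begin{equation}\label{eq:add}
d_n(a,c)\le d_n(a,b)+d_n(b,c)\le d_n(a,c)+1,
\end{equation}
because a step that crosses $b$ can be split at $b$, again by 2.

\emph{Comparing intervals.} Let $a<b$ lie in $I$, and let $L\subset I$ be a compact interval. We claim that there is an $M$, independent of $n$, with
\begin{equation}\label{eq:cmp}
d_n(x,y)\le M\,d_n(a,b)\qquad(x,y\in L).
\end{equation}
Put $m=(a+b)/2$. By (D3), the open intervals $(c_v(a,m),c_v(b,m))$ with $v\in I$ cover $L$. Choose a finite subcover, and let $M$ be its size. By \eqref{eq:dn} and the monotonicity of $d_n$, each member has $d_n$-diameter at most $d_n(a,b)$. Any two points of $L$ are joined by a sequence of distinct overlapping members, which proves \eqref{eq:cmp}.

\emph{The limit.} Let $N_n=d_n(\frac13,\frac23)\ge n/3$ and
\[\varphi_n(a)=\sgn(a-\tfrac12)\,d_n(\tfrac12,a)/N_n.\]
Each $\varphi_n$ is nondecreasing. By \eqref{eq:cmp}, the sequence $\varphi_n(a)$ is bounded for every $a\in I$. Let $\varphi$ be the pointwise limit along a nonprincipal ultrafilter $\U$. By \eqref{eq:add}, $|\varphi_n(a)-\varphi_n(b)|$ differs from $d_n(a,b)/N_n$ by at most $1/N_n$. So
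\[|\varphi(a)-\varphi(b)|=\lim_{n\to\U}d_n(a,b)/N_n.\]
Now \eqref{eq:dn} gives \eqref{eq:scale}. For $a<b$, inequality \eqref{eq:cmp} with $L=[\frac13,\frac23]$ gives $\varphi(b)-\varphi(a)\ge1/M$. Hence $\varphi$ is strictly increasing.

It remains to show continuity. Suppose that $\varphi$ has a jump of size $J>0$ at $v\in I$. For any $a<b$ in $I$ with midpoint $m$, we have $c_v(a,m)<v<c_v(b,m)$. So \eqref{eq:scale} gives $\varphi(b)-\varphi(a)\ge J$. Applying this to arbitrarily many consecutive subintervals of $[\frac13,\frac23]$ contradicts the finiteness of $\varphi$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:boundary}.} \emph{Under the assumptions of Section~\ref{sec:pos}, let $i$ be an argument of a $\Delta$-graph. If $w_i$ is remote, then $F_i$ is constantly $w_i$. Otherwise $F_i$ takes no remote value, and $\rho(F_i(x),F_i(y))\le\max_j\rho(x_j,y_j)$ for all $x,y\in[0,1]^n$.}

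\begin{proof}
The statement is clear for sources. Let $e$ be remote. For $g\in\{-1,1\}^k$ with $1\le k\le\Delta$, put
\[Z_g=\{x\in I^k\mid\iota(\alpha(g,x),e)=e\}.\]
Let $x\in Z_g$ and $x'\in I^k$. As $w\to e$ within $I$, the value $\iota(\alpha(g,x),w)$ tends to $e$, so its image under $\varphi$ tends to $\varphi(e)=\pm\infty$. By \eqref{eq:scale} the same holds for $x'$, and continuity of $\iota$ gives $x'\in Z_g$. Thus $Z_g$ is empty or equal to $I^k$.

For $g=(1,-1)$ the set $Z_g$ contains the diagonal, so it is $I^2$. By (M1), $\iota(s,e)=e$ then holds for some positive and some negative $s$. By monotonicity it holds for all $s$ near $0$. For arbitrary $g$, (M1) gives $\alpha(g,x)\to0$ as $x\to0$. So $Z_g$ is nonempty and hence equal to $I^k$. Continuity extends this to $[0,1]^k$, which proves the first statement.

Now let $w_i$ not be remote. By resilience, $F_i$ can take the value $0$ or $1$ only if $w_i$ is that value. So $F_i$ takes no remote value. For the inequality we may assume that $\max_j\rho(x_j,y_j)$ is finite. Then for each $j$, either $x_j=y_j$ or neither of the two is remote. Approximate $w_i$, $x$ and $y$ from within $I$, using the same approximations for $x_j$ and $y_j$ where they are equal. Inequality \eqref{eq:scale} holds for the approximations. It passes to the limit because $\deg$ is continuous and $\varphi$ is finite and continuous at all points that are not remote.
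\end{proof}

\end{document}
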